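# On the completeness of the Hardware Efficient Ansatz

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-dimensional Hardware Efficient Ansatz (HEA) is the default circuit of variational quantum machine learning, yet it is widely held to be either untrainable or classically simulable. Leone, Oliviero, Cincio and Cerezo proposed that its usefulness is decided by the entanglement of the data. We prove a strong form of this principle. On data obeying an area law, the HEA trained by plain gradient descent can reproduce the predictions of *every* polynomial-time quantum learning algorithm, including those with quantum memory and collective measurements. The circuit is the usual brickwork of CNOTs and single-qubit rotations, at polynomial depth. All angles start near zero and all are trained, on one fixed squared-error loss, with polynomially many shots. The learning algorithm enters through a set of unentangled samples that is added to the training set and does not depend on the data. On arbitrary data, the same procedure matches every learner that works from expectation values, and hence every other ansatz and optimizer. The entanglement condition is sharp up to polynomial factors, and no ansatz with a single-qubit readout can remove it.

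## 1 Introduction

Variational models learn from quantum data by tuning the angles of a circuit. A quantum device estimates expectation values, and a classical optimizer turns them into parameter updates. This is far more restrictive than general quantum learning, where an algorithm may store its examples coherently and measure them jointly. How much is lost by the restriction is a basic question for the field.

The loss is thought to be largest for the Hardware Efficient Ansatz (HEA) [2], whose gates are chosen to suit the device and carry no information about the problem. Leone, Oliviero, Cincio and Cerezo [1] asked what this ansatz is good for. They showed that a shallow HEA has a flat landscape on volume-law inputs and large gradients on area-law inputs, and they singled out area-law data as the place to look for a quantum advantage. They left open whether training actually succeeds there, and whether some prior knowledge could make the HEA useful on volume-law data. Later work removed the hope of a superpolynomial advantage at logarithmic depth [5, 6], and attention moved to ansatzes designed for specific problems.

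In this work we determine, up to polynomial overhead, what the HEA can learn when one may add unentangled samples to its training set. We prove that gradient descent on the HEA can emulate gradient descent on any other ansatz (Theorem 1). We deduce that it can emulate any learner that reads the data through expectation values (Theorem 2). On area-law data it can emulate any efficient quantum learner at all (Theorem 3). On volume-law data this last statement fails, whichever ansatz is used (Proposition 1). Thus the entanglement of the data can cost a superpolynomial factor, while the choice of ansatz cannot.

## 2 Framework

### 2.1 Learners

A dataset $\mathcal S=\{(\rho_s,y_s)\}_{s=1}^N$ consists of $m$-qubit states with labels $y_s=\pm1$. We compare the HEA with two kinds of learner. Each has a size $T$, and we assume $m,N\le T$.

**Definition 1 (Quantum learner).** A quantum learner is a circuit of at most $T$ gates. It receives the labels, $T$ copies of each $\rho_s$, and a test state $\rho$, and it outputs a prediction $\pm1$. We write $\hat y_{\mathcal S}(\rho)$ for the mean prediction.

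This definition allows collective measurements, and a quantum memory that lasts until prediction time. For the second kind, a *circuit observable* is an operator $\langle0|V^\dagger Z_1V|0\rangle$, where $V$ is a circuit over a fixed universal gate set and $|0\rangle$ is the state of its ancillas.

**Definition 2 (Query learner).** A query learner is a randomized classical algorithm running in time $T$. It may adaptively ask for labels $y_s$, and for values $\mathrm{Tr}[O\rho_s]$ of circuit observables. Any answer within $1/T$ of such a value is valid. It outputs a circuit observable $H$ and predicts $\mathrm{Tr}[H\rho]$.

This is a per-sample version of the quantum statistical query model [16]. It covers variational training from expectation values with any ansatz, fixed or adaptively grown, and any efficient optimizer.

### 2.2 Hardware Efficient Ansatz

We use the circuit from the numerical section of Ref. [1], on a ring with an even number $n$ of qubits:

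$$
U(\theta)=W_DE_D\cdots W_1E_1W_0,\qquad W_t=\bigotimes_j e^{-i\theta_{j,t}\cdot(X,Y,Z)},\qquad E_t=\prod_{j\equiv t\ (\mathrm{mod}\ 2)}\mathrm{CNOT}_{j\to j+1}.
$$

It has $d=3n(D+1)$ independent angles. An input $\rho$ is placed on the first sites, and the other sites are padded with a fixed product of Pauli eigenstates. The model output $f_\theta(\rho)$ is the expectation of $Z_1$ after the circuit. The task loss is

$$L_{\mathcal S}(\theta)=\sum_s w_s\,(f_\theta(\rho_s)-y_s)^2,$$

with $w_s=1/N$ unless stated otherwise.

An *auxiliary sample* consists of an $n$-qubit state $\sigma$, a single-qubit Pauli operator $O$, a real label $y$ and a weight $w>0$. We require $\sigma$ to be an efficiently sampled mixture of products of Pauli eigenstates, so it contains no entanglement. The full loss is

$$
L(\theta)=\varepsilon L_{\mathcal S}(\theta)+\sum_{(\sigma,O,y,w)}w\left(\mathrm{Tr}[O\,U(\theta)\sigma U(\theta)^\dagger]-y\right)^2 .
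$$

**Definition 3 (HEA scheme).** A scheme specifies $n$, $D$, the padding, the auxiliary samples, the weight $\varepsilon$ and a number of steps $t_*$. A *training run* is any sequence with

$$
\|\theta_0\|\le\varepsilon^2,\qquad \theta_{t+1}=\theta_t-\tfrac14\big(\nabla L(\theta_t)+\xi_t\big),\qquad\|\xi_t\|\le\varepsilon^2 .
$$

Its result is $\theta_*=\theta_{t_*}$. The *cost* of the scheme is the largest of $d$, $1/\varepsilon$, $t_*$, the number of auxiliary samples, their weights and labels, and the classical time needed to construct it. The construction has no access to $\mathcal S$.

Unmarked vector norms are Euclidean. The errors $\xi_t$ may be adversarial. Hence a scheme of polynomial cost can be run with finite differences and polynomially many shots, each of which uses one copy of one sample and reads one qubit. The initial angles can be zero or random with an inverse-polynomial width.

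## 3 Trainability of the HEA

### 3.1 Review of the literature

With uniformly random angles, a deep HEA has a barren plateau [3]. At logarithmic depth, local losses avoid it [1, 4], but their landscapes can be reconstructed from classical shadows [5, 6] and may be dominated by poor local minima [7]. Small initial angles give large gradients at greater depth [8]. However, the surrounding patch has a classical surrogate, on average for angles of size $\mathcal O(d^{-1/2})$ and in the worst case for angles of size $\mathcal O(d^{-1})$ [9]. None of these gradient bounds says where training ends.

The known positive results have a different form. Variational computation is universal when a suitable circuit is supplied [10]. Gil-Fuster, Gyurik, Pérez-Salinas and Dunjko [11] built models that are both gradient-trainable and hard to dequantize, in a construction related to one in Ref. [6]. They do so by planting a fixed hard circuit in the architecture, and they ask what can be achieved with more generic circuits. Other proposals place the quantum power in the data embedding [12, 13].

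The closest results in spirit are classical. Abbe and Sandon [14], and Abbe, Kamath, Malach, Sandon and Srebro [15], showed that gradient descent on neural networks can emulate general learning algorithms. We take from them the idea of using parameters as the memory of an emulated learner. Their networks and initial weights are engineered for that learner. Here the architecture and the initialization are the standard ones.

### 3.2 A new source of trainability

#### 3.2.1 A toy model

Consider one qubit together with $M$ further qubits, which we call tags, and the circuit $\prod_{i=1}^Me^{-i\theta_iY\otimes Z_i}$ with $\theta_i=\phi/M$. If all tags are in $|0\rangle$, the rotations add up to $e^{-i\phi Y}$. If the tags are random bits, the net angle is of order $\phi/\sqrt M$. The circuit is then almost the identity, and each $\theta_i$ can be read separately from a correlation with the $i$-th tag.

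One family of inputs therefore sees a large rotation, while another sees an almost linear model. Samples of the second kind can impose linear constraints on the angles, and gradient descent satisfies such constraints easily. In this way they decide which gates the first kind of input experiences, and which of those gates remain trainable.

The CNOT brickwork supplies tags by itself. It spreads $Z$ operators only to the left and $X$ operators only to the right. A block of qubits with $|0\rangle$ on its left and $|+\rangle$ on its right is thus a closed register, and rotations applied to it at different times carry different tags.

#### 3.2.2 Formal statement

By an *ansatz* we mean a product $V(\phi)$ of $K$ rotations $e^{-i\alpha G}$ on $q$ qubits. Each $G$ is an arbitrary Pauli string. Each angle $\alpha$ is a constant or one of the parameters $\phi_1,\dots,\phi_p$, which may be shared between gates. Any initial point can be absorbed into the constants.

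**Definition 4 (Approximate descent).** A $\delta$-descent of a function $\mathcal E$ is a Lipschitz curve $\phi:[0,\tau]\to\mathbb R^p$ with $\|\phi(0)\|\le\delta$ and $\|\dot\phi+\nabla\mathcal E(\phi)\|\le\delta$ almost everywhere.

**Theorem 1 (The HEA emulates every ansatz).** *Given an ansatz $V$, a time $\tau\ge1$ and $\delta\in(0,1)$, there is an HEA scheme of cost $\mathrm{poly}(q,K,\tau,1/\delta)$ with the following property. Take any $q$-qubit states $\rho_s$, labels $y_s\in[-1,1]$ and nonnegative weights $w_s$ summing to one. Every training run determines a $\delta$-descent $\phi:[0,\tau]\to\mathbb R^p$ of*

$$L_V(\phi)=\sum_sw_s\left(\mathrm{Tr}[Z_1V(\phi)\rho_sV(\phi)^\dagger]-y_s\right)^2,$$

*and for every state $\rho$,*

$$\left|f_{\theta_*}(\rho)-\mathrm{Tr}[Z_1V(\phi(\tau))\rho V(\phi(\tau))^\dagger]\right|\le\delta .$$

See App. A for the proof.

Thus any inductive bias that can be built into a circuit can also be supplied to the HEA as unentangled data.

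## 4 HEA and the role of entanglement

From now on each training state is loaded next to its row number, as $\rho_s\otimes|s\rangle\langle s|$. A test state may be loaded with any number in that register, and we omit the register from the notation.

### 4.1 HEA and arbitrary data

**Theorem 2 (The HEA emulates every query learner).** *Given a query learner of size $T$ and $\delta\in(0,1)$, there is a randomized construction of an HEA scheme of cost $\mathrm{poly}(T,1/\delta)$ with the following property. For every dataset, with probability at least $1-\delta$ over the construction, every training run satisfies*

$$|f_{\theta_*}(\rho)-\mathrm{Tr}[H\rho]|\le\delta\quad\text{for all }\rho .$$

*Here $H$ is the output of the learner on valid answers, with its coins drawn as part of the construction.*

See App. B for the proof.

Conversely, a scheme of polynomial cost can be run by a query learner, which estimates gradients by finite differences. The two models are therefore equivalent up to polynomial overhead.

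### 4.2 HEA and area law of entanglement

We use the Schmidt-coefficient form of the area law. It differs from the condition on small marginals adopted in Ref. [1].

**Definition 5 (Area law).** A pure state on a chain obeys a $(\chi,\zeta)$ area law if, at every cut of the chain, the squared Schmidt coefficients after the $\chi$ largest sum to at most $\zeta$.

One can take $\chi=\mathrm{poly}(m,1/\zeta)$ whenever a Rényi entropy of fixed order below one is $\mathcal O(\log m)$ at every cut [17]. The same holds for unique ground states of gapped local chains [18]. Product states have $\chi=1$.

**Theorem 3 (Completeness on area-law data).** *Given a quantum learner of size $T$, an integer $\chi$ and $\delta\in(0,1)$, there is a randomized construction of an HEA scheme of cost $\mathrm{poly}(T,\chi,1/\delta)$ with the following property. Suppose the training states obey a $(\chi,\zeta)$ area law with $\zeta=\delta^2/(200T^5)$. Then, with probability at least $1-\delta$ over the construction, every training run satisfies*

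$$|f_{\theta_*}(\rho)-\hat y_{\mathcal S}(\rho)|\le\delta\quad\text{for all }\rho .$$

See App. C for the proof.

The test state need not obey an area law, and the HEA inherits the generalization guarantees of the learner. In the proof, training writes classical descriptions of the training states into the angles. The trained circuit prepares these states again and runs the learner on them.

### 4.3 HEA and volume law of entanglement

The polynomial dependence on $\chi$ cannot be removed, even by changing the ansatz. The argument is of a standard type in statistical query lower bounds [7, 20].

**Proposition 1.** *Let $k$ be even, and let $\psi_+,\psi_-$ be independent Haar-random $k$-qubit states with labels $\pm1$. They obey a $(\chi,0)$ area law with $\chi=2^{k/2}$. A quantum learner of size $\mathcal O(k)$ achieves*

$$\mathbb E[\hat y_{\mathcal S}(\psi_+)-\hat y_{\mathcal S}(\psi_-)]=1-2^{-k}.$$

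*Consider any procedure that makes $Q$ adaptive circuit runs, each using one copy of one training state and returning one bit, and then outputs an observable $H$ with $\|H\|\le1$. It satisfies*

$$\mathbb E\,\mathrm{Tr}[H(\psi_+-\psi_-)]\le 2Q/\chi .$$

See App. D for the proof.

Take $k=\omega(\log m)$ and pad with $|0\rangle$ to $m$ qubits. This shows that completeness fails as soon as superpolynomial Schmidt rank is allowed.

## 5 Implications of our results

### 5.1 Implications for classical data

Bit strings written in the computational basis have $\chi=1$. A single shot of the trained HEA returns the label $y$ with probability $(1+yf_{\theta_*})/2$. Theorem 3 then gives the following.

**Corollary 1.** *On classical data in the computational basis, an HEA scheme of polynomial cost matches the expected test accuracy of any polynomial-time quantum learner, to any inverse-polynomial precision.*

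For example, Liu, Arunachalam and Temme [12] give a classification task that quantum learners solve efficiently with high accuracy. No efficient classical learner has an inverse-polynomial advantage over guessing on it, unless discrete logarithms are classically easy. By Corollary 1, the HEA learns this task without a feature map and without a fixed hard subcircuit.

### 5.2 Implications for quantum data

Corollary 3 of Ref. [1] shows that a shallow HEA is blind to two copies of a Haar-random state. Consider the two classes $|\psi\rangle|\psi\rangle$ and $|\psi\rangle|\psi'\rangle$, where $\psi,\psi'$ are independent Haar-random $k$-qubit states drawn afresh for each sample. The classes carry opposite labels, in an unknown order.

**Corollary 2.** *For large $k$, an HEA scheme of cost $\mathrm{poly}(k)$ learns to classify these states with success probability $0.9$ from $\mathcal O(1)$ copies of the test state. Any method based on single-qubit measurements, even adaptive ones, needs $\Omega(2^{k/2})$ copies.*

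*Proof.* A query learner asks for the label and the SWAP expectation of one sample. It then outputs $H=\pm(2\,\mathrm{SWAP}-\mathbb 1)/3$ with the appropriate sign. By Markov's inequality, $|\langle\psi|\psi'\rangle|^2\le1/20$ except with probability $20\cdot2^{-k}$. Outside these events, Theorem 2 with $\delta=1/50$ gives $yf_{\theta_*}\ge1/4$ on the test state with probability at least $49/50$. A majority vote finishes the task.

For the lower bound, Theorem 4 of Ref. [21] states that distinguishing the two classes with probability $2/3$ by local operations and classical communication between the two halves requires $\Omega(2^{k/2})$ copies. The training states are independent of the test state, so they do not help. ∎

This separation is unconditional. In particular, the trained HEA has no efficient surrogate based on single-qubit classical shadows.

## 6 Discussion and conclusions

Once unentangled samples may be added to the training set, gradient descent on the HEA is as powerful as any learner that works from expectation values. On area-law data, it is as powerful as any efficient quantum learner. This supports the view of Ref. [1] that the input states govern what the HEA can do. It also answers both questions left open there in the affirmative, at polynomial depth.

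The results are consistent with the obstructions of Sec. 3.1. Our circuits are not shallow, and their initial angles are not uniformly random. The trajectory stays in a small Euclidean ball, but it is highly atypical within that ball, since the absolute values of the angles have a large sum.

The theorems have clear limits. The polynomials are large, the gates are assumed noiseless, and the guarantee applies at a prescribed stopping time. The auxiliary samples depend on the learner being emulated, although one set serves polynomially many learners if the emulated learner selects among them by validation. Nothing here implies that the HEA performs well without such samples. It would be interesting to know whether small auxiliary sets of this kind help in practice.

## References

[1] L. Leone, S. F. E. Oliviero, L. Cincio and M. Cerezo, *On the practical usefulness of the Hardware Efficient Ansatz*, Quantum 8, 1395 (2024).

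[2] A. Kandala et al., Nature 549, 242 (2017).

[3] J. R. McClean et al., Nat. Commun. 9, 4812 (2018).

[4] M. Cerezo, A. Sone, T. Volkoff, L. Cincio and P. J. Coles, Nat. Commun. 12, 1791 (2021).

[5] A. Basheer, Y. Feng, C. Ferrie and S. Li, arXiv:2208.11623.

[6] M. Cerezo et al., *Does provable absence of barren plateaus imply classical simulability?*, Nat. Commun. 16, 7907 (2025).

[7] E. R. Anschuetz and B. T. Kiani, Nat. Commun. 13, 7760 (2022).

[8] K. Zhang, L. Liu, M.-H. Hsieh and D. Tao, arXiv:2203.09376.

[9] S. Lerch et al., arXiv:2411.19896.

[10] J. Biamonte, *Universal variational quantum computation*, arXiv:1903.04500.

[11] E. Gil-Fuster, C. Gyurik, A. Pérez-Salinas and V. Dunjko, ICLR 2025, arXiv:2406.07072.

[12] Y. Liu, S. Arunachalam and K. Temme, Nat. Phys. 17, 1013 (2021).

[13] R. Molteni et al., *Supervised learning with quantum Hamiltonian embeddings*, arXiv:2610.26833.

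[14] E. Abbe and C. Sandon, *Poly-time universality and limitations of deep learning*, arXiv:2001.02992.

[15] E. Abbe, P. Kamath, E. Malach, C. Sandon and N. Srebro, arXiv:2108.04190.

[16] S. Arunachalam, A. B. Grilo and H. Yuen, arXiv:2002.08240.

[17] F. Verstraete and J. I. Cirac, Phys. Rev. B 73, 094423 (2006).

[18] M. B. Hastings, J. Stat. Mech. P08024 (2007).

[19] M. Cramer et al., Nat. Commun. 1, 149 (2010).

[20] S. Arunachalam, V. Havlíček and L. Schatzki, arXiv:2306.03161.

[21] A. Anshu, Z. Landau and Y. Liu, *Distributed quantum inner product estimation*, arXiv:2111.03273.

[22] T. Rudolph and L. Grover, arXiv:quant-ph/0210187.

[23] R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell, *Reproducibility in learning*, STOC 2022.

[24] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Math. Program. 184, 71 (2020).

## A Proof of Theorem 1

We take $n=12D$, with $D$ fixed below. Congruences between sites and times are modulo 2.

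### A.1 Generators

The *wire* $(j,t)$ is the position of the rotation on qubit $j$ in $W_t$. Let $C_t=E_t\cdots E_1$ and $X_{j,t}=C_t^\dagger X_jC_t$, and define $Y_{j,t}$ and $Z_{j,t}$ likewise. For $t\ge1$,

$$
\begin{aligned}
j\equiv t:&\quad Z_{j,t}=Z_{j,t-1}, & X_{j,t}&=X_{j,t-1}X_{j+1,t-1},\\
j\not\equiv t:&\quad Z_{j,t}=Z_{j-1,t-1}Z_{j,t-1}, & X_{j,t}&=X_{j,t-1}.
\end{aligned}\tag{A1}
$$

Induction on the number of layers gives three facts.

* $Z_{j,t}$ is a product of $Z$ operators with right end $j$. Its left end is $j-t$ if $j\not\equiv t$ or $t=0$, and $j-t+1$ otherwise.
* $X_{j,t}$ is a product of $X$ operators with left end $j$. Its right end is $j+t$ if $j\equiv t$ or $t=0$, and $j+t-1$ otherwise.
* At the output, $C_DX_{j,t}C_D^\dagger$ has left end $j$ and right end $j+D-t$ or $j+D-t-1$. The string $C_DZ_{j,t}C_D^\dagger$ has right end $j$.

Since $Y_{j,t}=iX_{j,t}Z_{j,t}$, the only coincidences among all these operators are the two displayed in (A1). We call the distinct operators *generators* and denote them by $P_k$.

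Write the rotation on wire $(j,t)$ as $e^{-icX}e^{-ibY}e^{-iaZ}$ if $j\equiv t$, and as $e^{-icZ}e^{-ibY}e^{-iaX}$ otherwise. Near zero this change of coordinates is analytic, and its derivative at zero is a permutation. The last factor on each wire commutes with the next CNOT and merges with the first factor on the next wire. Hence

$$U=C_D\prod_ke^{-i\vartheta_kP_k},$$

in time order, with one angle $\vartheta_k$ per generator. The Jacobian $B=\partial\vartheta/\partial\theta$ satisfies

$$BB^{\mathsf T}=G_0+\mathcal O(\|\theta\|_\infty)\tag{A2}$$

in operator norm. Here $G_0$ is diagonal with entries 1 or 2, and its entries on $Y$-type generators are 1.

We regard $f$ and $L_{\mathcal S}$ as functions of $\vartheta$. Their partial derivatives of order at most two are bounded by absolute constants. In particular, $|\partial_kf|\le2$ and $|\partial_kL_{\mathcal S}|\le8$.

### A.2 A logical register

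Put the input on sites $1,\dots,q$. Put $|+\rangle$ on sites $q+1,\dots,q+D$ and $|0\rangle$ on all other sites. For $1\le j\le q$, the parts of $X_{j,t}$ and $Z_{j,t}$ outside the register act trivially on this padding. Their parts inside the register obey (A1) for the open chain of $q$ sites. In particular, the readout $Z_{1,D}$ acts as $Z_1$.

Two layers of the open chain act on bit strings as $\mathbb 1+\mathsf N$, with $\mathsf N$ strictly triangular over $\mathbb F_2$. Let $\ell$ be the power of two with $4q\le\ell<8q$. Then $(\mathbb 1+\mathsf N)^{\ell/2}=\mathbb 1+\mathsf N^{\ell/2}=\mathbb 1$. So after $t=0,1,-1\pmod\ell$ layers, the open chain has applied the identity, one odd layer, or one even layer, respectively. At these times the $Y_{j,t}$ act on the register as the *native* operators

$$Y_j,\qquad Y_jX_{j+1},\qquad Z_jY_{j+1},$$

and every native operator occurs.

We now rewrite $V$ using native rotations. Append qubits so that $q\ge4$, with one of them in the $+1$ eigenstate of $Y$. Multiply each string that has an even number of $Y$ factors by $Y$ on that qubit. This is the usual reduction to real gates [22].

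Any string with an odd number of $Y$ factors is conjugate to $Y_1$ by $\mathcal O(q^2)$ nearest-neighbor Hadamard, $Z$ and CNOT gates. Indeed, a CNOT maps $YY$ to $-XZ$ and $YX$ to $YI$, a Hadamard exchanges $X$ and $Z$, and a $Z$ gate fixes the sign. Each of these gates, viewed on three consecutive qubits, lies in $SO(8)$.

The native operators generate $\mathfrak{so}(8)$ on three consecutive qubits. On a pair they give $YI,IY,YX,ZY,YZ,XY$. With $a,b\in\{X,Z\}$, further commutators give $YYY$, $Yab$ and $abY$, then $aIY$ and $YIa$, and then $aYb$. These are all 28 strings with an odd number of $Y$ factors. Each of the finitely many gates above is therefore a fixed finite product of native rotations. Its angles can be found to any inverse-polynomial accuracy by a search in constant dimension, which suffices below.

After a polynomial increase in $K$, all gates of $V$ are native and all trainable gates have generator $Y_1$. Promote each constant angle to a parameter $\phi_a$ of its own, with target value $\phi_a^*\in[-\pi,\pi]$. Call these parameters *frozen* and the original ones *free*.

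Let $M$ be a large integer. If parameter $a$ occurs in $k_a$ gates, split each of those gates into $k_aM$ equal pieces. There are $A\le K^2M$ pieces in all. Assign the $i$-th piece to a wire $(j_i,t_i)$ with $|t_i-i\ell|\le1$ on which $Y_{j_i,t_i}$ acts as its generator. Use the same site for all pieces of one parameter. Call these $A$ generators *active* and all others *inactive*, and set $D=(A+1)\ell$.

Let $r_a$ be the vector equal to $1/(k_aM)$ on the $k_a^2M$ active generators of parameter $a$, and zero elsewhere. Let $R$ have columns $r_a$. Then

$$R^{\mathsf T}R=\mathbb 1/M,\qquad\|r_a\|_1=k_a\le K,$$

and $\Pi=MRR^{\mathsf T}$ is an orthogonal projector. At $\vartheta=R\phi$, the output of the HEA on padded inputs is exactly that of $V(\phi)$.

### A.3 The auxiliary samples

For a generator $P_k$ on site $j$, let $O_k=X_j$ if $P_k$ is of $Z$ type, and $O_k=Z_j$ otherwise. By the third fact in App. A.1, $Q_k=C_D^\dagger O_kC_D$ anticommutes with $P_k$. So $S_k=iP_kQ_k$ is a Hermitian, traceless Pauli string. Define

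$$F_k(\vartheta)=2^{-n-1}\,\mathrm{Tr}[S_kU^\dagger O_kU],\qquad J=\partial F/\partial\vartheta .$$

Note that $F(0)=0$. We use the following lemma, proved in App. E.

**Lemma 1.** *Suppose $\vartheta$ vanishes on inactive generators and $\|\vartheta\|_\infty\le\beta\le1/4$. Then $F_k(\vartheta)=0$ for every inactive $k$. Moreover, every row and column of $J-\mathbb 1$ has absolute sum $\mathcal O(\beta+qD\beta^2)$.*

Let $c$ be a vector with $\|c\|_1\le1$, supported on generators that share one observable $O_k=O$. The state

$$\sigma_c=2^{-n}\Big(\mathbb 1+\sum_kc_kS_k\Big)$$

is a mixture of the states $2^{-n}(\mathbb 1\pm S_k)$ and $2^{-n}\mathbb 1$. Each of these is a uniform mixture of products of Pauli eigenstates. The output of the HEA on $(\sigma_c,O)$ is $2c\cdot F$.

Write $z=F(\vartheta(\theta))$, and define the logical parameters by $\phi=MR^{\mathsf T}z$, so that $\Pi z=R\phi$. We use two families of auxiliary samples.

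1. For each $k$, take $c$ to be half the $k$-th row of $\mathbb 1-\Pi$, with label $0$ and weight $1/2$.
2. For each frozen $a$, take $c=r_a/k_a$, with label $2\phi_a^*/(k_aM)$ and weight $\varepsilon\kappa k_a^2M^2/8$.

In each case $\|c\|_1\le1$. Each $c$ is supported on one generator or on $Y$-type generators of one site, so it has a common observable. The full loss is

$$
L=\tfrac12\|(\mathbb 1-\Pi)z\|^2+\varepsilon L_1,\qquad L_1=\frac\kappa2\sum_{a\text{ frozen}}(\phi_a-\phi_a^*)^2+L_{\mathcal S}(\vartheta).
$$

We will show that $\phi$ approximately follows the gradient flow of

$$\mathcal E(\phi)=\frac\kappa2\sum_{a\text{ frozen}}(\phi_a-\phi_a^*)^2+L_{\mathcal S}(R\phi).$$

### A.4 The training dynamics

The constants are chosen in the order $\kappa$, $M$, $\varepsilon$. First, $\kappa\ge4/\delta$ is a polynomial in $K$ and $1/\delta$, fixed in App. A.5. We write $a\lesssim b$ if $a/b$ is bounded by a fixed polynomial in $q,K,\tau,\kappa$, independently of $M$ and $\varepsilon$. Thus $D\lesssim M$. Next, $M$ is a sufficiently large polynomial in these four quantities. We write $\mathcal O_d(b)$ for a term of norm at most $d^Cb$, with $C$ an absolute constant. Finally, $\varepsilon$ is a sufficiently small inverse power of $d$.

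Set

$$\phi_{\max}=4+9K(\tau+1),\qquad\beta=3\phi_{\max}/M,\qquad\eta=M^{-1/3}.$$

A subscript "in" denotes restriction to the inactive generators. Consider the convex set where $\|\vartheta\|_\infty\le\beta$ and $\|\vartheta_{\rm in}\|\le\varepsilon^{1/2}$. We have $\beta+qD\beta^2\lesssim1/M$, and setting $\vartheta_{\rm in}$ to zero changes $J$ by $\mathcal O_d(\varepsilon^{1/2})$. By Lemma 1, on this set $\|J-\mathbb 1\|\le\eta$ in the $\ell_1$ and $\ell_\infty$ operator norms, and hence also in the $\ell_2$ norm. Integrating from $0$, and from the active part of $\vartheta$, gives

$$\|z-\vartheta\|_r\le\eta\|\vartheta\|_r\quad(r=1,\infty),\qquad\|z_{\rm in}-\vartheta_{\rm in}\|\le\eta\|\vartheta_{\rm in}\|.\tag{A3}$$

Define

$$g=J^{-\mathsf T}\nabla_\vartheta L_1,\qquad\gamma=(\mathbb 1-\Pi)z+\varepsilon g,\qquad\gamma^\perp=(\mathbb 1-\Pi)\gamma .$$

Then $\nabla_\theta L=B^{\mathsf T}J^{\mathsf T}\gamma$. On the convex set above, $g$ and its Lipschitz constant are $\mathcal O_d(1)$. Call $\theta$ *good* if

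$$\|\theta\|_\infty\le\eta,\qquad\|\vartheta\|_\infty\le\beta,\qquad\|\vartheta_{\rm in}\|\le\varepsilon^{1/2},\qquad\|\gamma\|\le\varepsilon^{2/3}.$$

The initial point is good, and $\gamma_0=\mathcal O_d(\varepsilon)$. We run for

$$t_*=t_0+\left\lceil4(\tau+\kappa^{-1/2})/(\varepsilon M)\right\rceil$$

steps, with $t_0=\mathcal O(\log d)$ fixed below. We first derive estimates that hold as long as all iterates are good, and then show that they remain good.

*The constraint force relaxes.* The components of $R^{\mathsf T}g$ are

$$r_a\cdot g=\kappa(\phi_a-\phi_a^*)\,1_{a\text{ frozen}}+(J^{-1}r_a)\cdot\nabla L_{\mathcal S}(\vartheta).\tag{A4}$$

At a good point, $|\phi_a|\le MK\|z\|_\infty\lesssim1$ and $\|J^{-1}r_a\|_1\le2K$. Hence $\|R^{\mathsf T}g\|\lesssim1$, and

$$\|\Pi\gamma\|=\varepsilon\sqrt M\,\|R^{\mathsf T}g\|\lesssim\varepsilon\sqrt M .$$

By (A2), $JBB^{\mathsf T}J^{\mathsf T}=G_0+\mathcal O(\eta)$. Taylor's theorem gives

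$$z_{t+1}-z_t=-\tfrac14G_0\gamma_t+\mathcal O(\eta\|\gamma_t\|)+\mathcal O_d(\varepsilon^{4/3}).\tag{A5}$$

The last term includes the gradient error. The change of $\varepsilon g$ in one step is also $\mathcal O_d(\varepsilon^{4/3})$. Since $G_0R=R$, the matrix $G_0$ commutes with $\Pi$. Also $\|\mathbb 1-G_0/4\|\le3/4$. Therefore

$$\|\gamma^\perp_{t+1}\|\le\tfrac78\|\gamma_t^\perp\|+\mathcal O(\eta\|\Pi\gamma_t\|)+\mathcal O_d(\varepsilon^{4/3}).$$

It follows that $\gamma_t=\mathcal O_d(\varepsilon)$ at all times. For a suitable $t_0=\mathcal O(\log d)$, it also follows that

$$\|\gamma_t\|\lesssim\varepsilon\sqrt M\qquad(t\ge t_0).\tag{A6}$$

Up to time $t_0$, both $\theta_t$ and $\phi_t$ are $\mathcal O_d(\varepsilon)$.

*The logical parameters descend.* We have $(\mathbb 1-\Pi)z=\gamma-\varepsilon g=\mathcal O_d(\varepsilon)$. Together with (A3) and $\|R\phi\|_1\lesssim1$, this gives

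$$z=R\phi+\mathcal O_d(\varepsilon),\qquad\|\vartheta-R\phi\|_1\lesssim\eta .\tag{A7}$$

Moreover, $\|J^{-1}r_a-r_a\|_1\lesssim\eta$. The first and second partial derivatives of $L_{\mathcal S}$ are bounded, so (A4) yields $\|R^{\mathsf T}g-\nabla\mathcal E(\phi)\|\lesssim\eta$.

Multiply (A5) by $MR^{\mathsf T}$. Using $R^{\mathsf T}G_0\gamma=\varepsilon R^{\mathsf T}g$, $\|R\|=M^{-1/2}$ and (A6), we obtain

$$\phi_{t+1}-\phi_t=-\frac{\varepsilon M}4\big(\nabla\mathcal E(\phi_t)+e_t\big),\qquad\|e_t\|\lesssim\eta\qquad(t\ge t_0).$$

Interpolate linearly from step $t_0$, giving each step the duration $\varepsilon M/4$. The total duration is at most $\tau+1$, and $\nabla\mathcal E$ changes by $\mathcal O_d(\varepsilon)$ within a step. For large $M$,

$$\|\dot\phi+\nabla\mathcal E(\phi)\|\le\delta/2 .\tag{A8}$$

*The iterates stay good.* We have $|\partial_aL_{\mathcal S}(R\phi)|\le8K$, and the quadratic term pushes inward when $|\phi_a|>\pi$. So (A8) gives $\|\phi\|_\infty\le\phi_{\max}$. By (A3) and (A7), $\|\vartheta\|_\infty\le2\beta/3$ and $\vartheta_{\rm in}=\mathcal O_d(\varepsilon)$. Summing the step lengths with (A6) gives $\|\theta_t\|\lesssim M^{-1/2}$, which is at most $\eta/2$. Finally, $\gamma_t=\mathcal O_d(\varepsilon)$.

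All four conditions thus hold with room to spare. The next step has length $\mathcal O_d(\varepsilon)$, so the next iterate is good. By induction, all the estimates hold up to $t_*$.

### A.5 Conclusion

For frozen $a$, (A8) implies that at time $u$,

$$|\phi_a(u)-\phi_a^*|\le4e^{-\kappa u}+9K/\kappa .$$

Keep only the last $\tau$ units of time. The discarded interval has length between $\kappa^{-1/2}$ and $2\kappa^{-1/2}$. During it, each free parameter moves by $\mathcal O(K\kappa^{-1/2})$. After it, each frozen parameter is within $\mathcal O(K/\kappa)$ of its target.

Replacing the frozen parameters by their targets therefore changes the outputs, and the gradient in the free parameters, by $\mathrm{poly}(K)/\kappa$. For $\kappa$ a large polynomial in $K$ and $1/\delta$, the free parameters form a $\delta$-descent of $L_V$. By (A7), the output at $\theta_*$ differs from the output at $R\phi$ by at most $2\|\vartheta-R\phi\|_1\lesssim\eta$, on every input. This proves the output bound. All quantities in Definition 3 are polynomial. ∎

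## B Proof of Theorem 2

We turn the learner into a decision tree, the tree into a landscape, and the landscape into an ansatz to which Theorem 1 applies.

### B.1 A decision tree with a margin

Let $\rho_s'=\rho_s\otimes|s\rangle\langle s|$, and define

$$\mathrm{cor}(O)=\frac1N\sum_sy_s\mathrm{Tr}[O\rho_s'].$$

The observable $\mathbb 1\otimes|s\rangle\langle s|$ gives $y_s/N$, and $O\otimes|s\rangle\langle s|$ gives $y_s\mathrm{Tr}[O\rho_s]/N$. So the learner can be run from at most $2T$ estimates of $\mathrm{cor}$, each to accuracy $\Delta=1/(2T^2)$.

We use randomized rounding, as in Ref. [23]. For each estimate, draw an independent uniform shift of the grid $\Delta\mathbb Z$. Compare $\mathrm{cor}(O)$ with every grid point in $[-2,2]$, and answer with an adjacent grid point.

Let $\omega=\delta\Delta/(8T)$, and discretize the shifts with spacing at most $\omega$. Each query is independent of its own shift. The probability that some comparison has margin below $\omega$ is therefore at most $2T\cdot3\omega/\Delta\le\delta$.

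Fix the shifts and the learner's coins, and halt the learner after $T$ steps on every branch. We obtain a binary decision tree of depth $p=\mathrm{poly}(T)$, which we pad to uniform depth with trivial comparisons. An inner node is a sign string $b$ with $|b|<p$. It carries a circuit observable $O_b$ and a threshold $c_b\in[-2,2]$. A leaf carries an output $H_b$. All of these can be computed from $b$ in polynomial time.

The data select a leaf $b^*$. We assume from now on that the margins hold, so that

$$b_i^*\big(\mathrm{cor}(O_b)-c_b\big)\ge\omega\qquad\text{for }b=(b^*_1,\dots,b^*_{i-1}).\tag{B1}$$

### B.2 A landscape that walks down the tree

Each coordinate will switch on the next one, as in the chain functions of Ref. [24]. Fix two $C^2$ piecewise polynomial functions.

* $\Theta$ is nondecreasing. It equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.
* $v$ is even and vanishes on $[0,\frac12]$. It has $v'\le0$ on $[\frac12,1]$, $v'\le-1$ on $[1,3]$, and $v'\ge1$ on $[\frac72,5]$.

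For $x\in[-5,5]^p$, let $\Psi_b(x)=\prod_{i\le|b|}\Theta(b_ix_i)$. At most one string of each length has $\Psi_b(x)\ne0$. With $\mu=\omega\delta/(20p)$, define

$$
\begin{aligned}
O(x)&=\mu\sum_{|b|<p}\Psi_b(x)\,x_{|b|+1}O_b+(1-5\mu p)\sum_{|b|=p}\Psi_b(x)H_b,\\
\Phi(x)&=2\mu\sum_{|b|<p}\Psi_b(x)\,x_{|b|+1}c_b+\Gamma\sum_iv(x_i),\\
E(x)&=\frac1N\sum_s\big(\mathrm{Tr}[O(x)\rho_s']-y_s\big)^2+\Phi(x).
\end{aligned}
$$

Apart from $\Gamma v'(x_i)$, the contributions to $\partial_iE$ are bounded by an absolute constant. We can therefore fix a constant $\Gamma$ such that

$$-\mathrm{sign}(x_i)\,\partial_iE\ge1\ \text{ if }1\le|x_i|\le3,\qquad-\mathrm{sign}(x_i)\,\partial_iE\le-1\ \text{ if }|x_i|\ge\tfrac72 .\tag{B2}$$

If $|x_i|\le1$, then every $\Psi_b$ with $|b|\ge i$ vanishes together with its gradient, and $\|O(x)\|\le5\mu p$. In that case

$$-\partial_iE=2\mu\sum_{|b|=i-1}\Psi_b(x)\big(\mathrm{cor}(O_b)-c_b+e_b\big)-\Gamma v'(x_i),\qquad|e_b|\le5\mu p\le\frac\omega2 .\tag{B3}$$

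### B.3 An ansatz with this landscape

Choose $\lambda=\mathcal O(p)$ with $|\Phi|\le\lambda/4$. Add a flag qubit, set to $0$ on training and test states. Add one extra sample with label $0$, in which the flag is $1$ and the other qubits are $|0\rangle$. Give it weight $\lambda/(1+\lambda)$, and give each true sample weight $1/(N(1+\lambda))$. The extra sample is a product state independent of the data, so it counts as auxiliary in the final scheme.

Put $x_i=5\sin2\phi_i$, and consider the following procedure.

1. For each $i$, prepare $n_0$ ancillas in $e^{-i\phi_iY}|-\rangle$ and measure them in the $Z$ basis. Let $\hat x_i$ be five times the mean outcome, so that $\mathbb E\hat x_i=x_i$.
2. If the flag is $0$, output a sign with mean $\mathrm{Tr}[O(\hat x)\rho]$. This is efficient, because $O(\hat x)$ has at most $p+1$ terms and their coefficients have absolute sum at most one. Choose a term with probability equal to its absolute coefficient, run its circuit, and multiply the outcome by the sign of the coefficient. With the remaining probability, output a fair sign.
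3. If the flag is $1$, output a sign with mean $\sqrt{1/2+\Phi(\hat x)/\lambda}$.

Defer the measurements and round the probabilities to exponential accuracy. This gives an ansatz $V(\phi)$ of size $\mathrm{poly}(T,n_0,1/\delta)$, whose only trainable gates are those of step 1.

On each of these inputs, the output is $\mathbb E\,h(\hat x)$ for a function $h$ with bounded first and second partial derivatives. This is the Bernstein polynomial of $h$, and it differs from $h(x)$ by $\mathcal O(p/\sqrt{n_0})$. Its derivative in $x_i$ equals

$$\frac{n_0}{10}\,\mathbb E\big[h(\hat x^+)-h(\hat x^-)\big],$$

where $\hat x^\pm$ has one outcome of the $i$-th group fixed to $\pm1$. This is a difference quotient with step $10/n_0$, so it differs from $\partial_ih(x)$ by $\mathcal O(p/\sqrt{n_0})$.

Hence, for any $\delta'>0$, some $n_0=\mathrm{poly}(p,1/\delta')$ has two properties. The output on a test state is within $\delta'$ of $\mathrm{Tr}[O(x)\rho]$. The gradient $\nabla L_V$ is within $\delta'$ of $\nabla_\phi E(x(\phi))/(1+\lambda)$.

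### B.4 Every approximate descent reaches the right leaf

Set

$$a=\frac{36}{1+\lambda},\qquad\tau=\frac{6p}{a\mu\omega},\qquad\delta'=\frac{\delta}{100(\tau+1)}.$$

Apply Theorem 1 to $V$ with time $\tau$ and accuracy $\delta'$. Along the resulting descent, $|x_i(0)|\le10\delta'$. While $|x_i|\le4$,

$$\dot x_i=-a_i\,\partial_iE+e_i,\qquad a_i=\frac{100\cos^22\phi_i}{1+\lambda}\ge a,\qquad|e_i|\le20\delta'\le\frac{a\mu\omega}2 .$$

Let $u_i=b_i^*x_i$. While all $u_i$ lie in $(-\frac12,4)$, only prefixes of $b^*$ have $\Psi_b\neq0$. Equations (B1)–(B3) then give

$$
\begin{aligned}
\dot u_i&\ge a\mu\omega\prod_{j<i}\Theta(u_j)-20\delta' &&\text{if }u_i\le1,\\
\dot u_i&\ge a\mu\omega/2&&\text{if }1\le u_i\le3,\\
\dot u_i&<0&&\text{if }u_i\ge\tfrac72 .
\end{aligned}
$$

So $u_i\ge-10\delta'-20\delta'\tau>-\frac12$ and $u_i\le\frac72$ throughout, and these inequalities hold up to time $\tau$.

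A coordinate that reaches $2$ never falls below $2$. Once $u_1,\dots,u_{i-1}\ge2$, the coordinate $u_i$ grows at rate at least $a\mu\omega/2$ until it reaches $2$. This takes time at most $5/(a\mu\omega)$. At time $\tau$, therefore, all $u_i\ge2$, and

$$\|O(x)-H_{b^*}\|\le10\mu p\le\delta/2 .$$

The approximation in App. B.3 and Theorem 1 each add an error of at most $\delta'$. ∎

## C Proof of Theorem 3

We show that a query learner can reconstruct each training state $\psi$. The method is the sequential tomography of Cramer et al. [19], and we include the error analysis we need. Round $\chi$ up to $2^r$. We may assume $m>r$, since otherwise only the last step below is needed.

Suppose that unitaries $U_1,\dots,U_i$ have been chosen, with $U_j$ acting on qubits $j,\dots,j+r$. Define the subnormalized vector

$$|\psi_i\rangle=\langle0|^{\otimes i}\,U_i\cdots U_1|\psi\rangle .$$

Let $\sigma_i$ be its reduced matrix on qubits $i+1,\dots,i+r+1$, which has dimension $2\chi$.

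The vector $\psi_i$ is obtained from $\psi$ by a contraction acting to the left of the cut after qubit $i+r+1$. Such a map cannot increase any Schmidt coefficient at that cut. So the $\chi$ smallest eigenvalues of $\sigma_i$ sum to at most $\zeta$.

Each Pauli coefficient of $\sigma_i$ is the expectation of a circuit observable in $\psi$. To see this, apply $U_i\cdots U_1$ and measure the first $i$ qubits. Measure the Pauli operator if all outcomes are zero, and output a fair sign otherwise. A query learner of size $\mathrm{poly}(m,\chi,1/\alpha)$ thus obtains a Hermitian $\hat\sigma_i$ with $\|\hat\sigma_i-\sigma_i\|\le\alpha$.

Let $U_{i+1}$ map the span of the $\chi$ leading eigenvectors of $\hat\sigma_i$ to $|0\rangle\otimes\mathbb C^\chi$, compiled to accuracy $\alpha$. By Weyl's inequality, $\sigma_i$ has weight at most $\zeta+2\chi\alpha$ outside that span. Hence

$$\|\psi_i\|^2-\|\psi_{i+1}\|^2\le\zeta+\mathcal O(\chi\alpha).$$

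After $m-r$ steps, estimate the density matrix of the remaining $r$-qubit vector in the same way, and take its leading eigenvector. Preparing that vector and undoing the $U_i$ gives a circuit for a state $\hat\psi$ with

$$1-|\langle\hat\psi|\psi\rangle|^2\le m\big(\zeta+\mathcal O(\chi\alpha)\big)\le2T\zeta=\frac{\delta^2}{100T^4},$$

provided $\alpha$ is a small constant times $\zeta/\chi$. This holds for all valid answers. The trace-norm error is at most $\delta/(5T^2)$.

The query learner reconstructs every training state and reads every label. It outputs the observable $H$ that prepares $T$ copies of each $\hat\psi_s$ and runs the quantum learner on them and on the test state. At most $T^2$ copies are used, so

$$|\mathrm{Tr}[H\rho]-\hat y_{\mathcal S}(\rho)|\le\delta/5\quad\text{for all }\rho .$$

Compile the quantum learner to accuracy $\delta/10$, and apply Theorem 2 with accuracy $\delta/2$. ∎

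## D Proof of Proposition 1

The quantum learner picks a uniform label $y$ and performs a SWAP test between $\psi_y$ and the test state. It outputs $y$ times the outcome. Its mean prediction is $\frac12\mathrm{Tr}[(\psi_+-\psi_-)\rho]$. The difference between its predictions on the two states is $1-|\langle\psi_+|\psi_-\rangle|^2$, which has mean $1-2^{-k}$.

For the lower bound, the second moment of the Haar measure gives

$$\mathbb E\left|\mathrm{Tr}[O\psi]-2^{-k}\mathrm{Tr}\,O\right|\le2^{-k/2}$$

for every fixed $O$ with $\|O\|\le1$. Compare the procedure with a null experiment in which every run receives the maximally mixed state. In the null experiment, the history is independent of $\psi_\pm$. Coupling the two experiments run by run bounds their mean total variation distance by $Q\,2^{-k/2}/2$.

The quantity $\mathrm{Tr}[H(\psi_+-\psi_-)]$ lies in $[-2,2]$ and has mean zero in the null experiment. Its true mean is therefore at most $2Q\,2^{-k/2}$. ∎

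## E Useful lemmas

For a set $\Lambda$ of active generators, let $P_\Lambda$ be their product. In the next lemma we ignore phases, and we write each Pauli string as an $X$ part times a $Z$ part.

**Lemma 2.**

*(i) The set $\Lambda$ is determined by the $Z$ part of $P_\Lambda$, and also by its $X$ part.*

*(ii) No inactive generator has the form $P_\Lambda$.*

*(iii) Fix an inactive $k$. At most $(q+1)(D+1)+2$ inactive $l$ satisfy $P_kP_l=P_\Lambda$ for some $\Lambda$. At most three of them have $|\Lambda|=1$.*

*Proof.* Each identity considered below involves active generators and at most two others. Their supports, at the input and at the output, lie in three arcs of length at most $3D$. Since $n=12D$, we can cut the ring outside these arcs and treat sites as integers.

For the active wires, put $u_i=j_i-t_i$. From one active wire to the next, $u_i$ decreases and $j_i+t_i$ increases, each by at least $\ell-2-(q-1)\ge11$.

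(i) The $Z$ parts of the active generators have distinct left ends, so they are independent over $\mathbb F_2$. The $X$ parts have distinct right ends, so they are independent too.

(ii) By (i), a generator of $X$ or $Z$ type could only equal $P_\emptyset=\mathbb 1$, which is impossible. Suppose $Y_{j,t}=P_\Lambda$. Comparing the left ends of the $Z$ parts gives $|j-t-\min_\Lambda u_i|\le1$. Comparing the right ends of the $X$ parts at the output gives $|j-t-\max_\Lambda u_i|\le1$. So $|\Lambda|=1$, and the generator is active.

(iii) If $l$ and $l'$ both qualify, then $P_lP_{l'}$ has the form $P_\Lambda$. By (i), at most one qualifying $l$ is of $X$ type and at most one is of $Z$ type.

Suppose a nonempty set of $Y$-type generators multiplies to the identity. Its largest site must occur an even number of times, as the $Z$ part at that site shows. Its smallest site must also occur an even number of times, as the $X$ part shows. This has two consequences.

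First, if $P_lP_{l'}=P_\Lambda$ for distinct inactive $Y$-type generators, then $l'$ lies on the site of $l$ or on one of the sites $1,\dots,q$. So at most $(q+1)(D+1)$ qualifying generators are of $Y$ type. This proves the first bound.

Second, three distinct $Y$-type generators never multiply to the identity. Suppose that $P_kP_l=P_i$, with $i$ active and $l$ of $Y$ type. Then $k$ is not of $Y$ type. If $k$ is of $Z$ type, then $l$ and $i$ have the same $X$ part. So $l$ is the unique other wire with that $X$ part, on the same site as $i$ and at an adjacent time. Their $Z$ parts have different left ends, both within 2 of $u_i$. The left end of $P_k$ is thus within 2 of $u_i$, which determines $i$ and hence $l$. If $k$ is of $X$ type, the same argument applies with right ends. So at most one $l$ of each type has $|\Lambda|=1$. ∎

*Proof of Lemma 1.* Propagate $Q_k$ through the rotations. A string $Q$ that commutes with $P$ is unchanged. Otherwise,

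$$e^{i\vartheta P}Qe^{-i\vartheta P}=\cos2\vartheta\;Q+\sin2\vartheta\;iPQ .$$

Only active angles are nonzero. A term in the expansion is therefore specified by the set $\Lambda$ of rotations at which the sine was chosen, and it is proportional to $P_\Lambda Q_k$. By Lemma 2(i), different terms give different strings. A term contributes to $F_k$ only if $P_\Lambda\propto P_k$. For inactive $k$ this never happens, by Lemma 2(ii), so $F_k=0$.

For active $k$, only $\Lambda=\{k\}$ contributes. Thus

$$F_k=\tfrac12\sin2\vartheta_k\prod_i\cos2\vartheta_i,$$

where the product runs over a fixed set of other active generators. This gives $|J_{kk}-1|\le2A\beta^2$, and $|J_{kl}|\le4\beta^2$ for active $l\ne k$.

Differentiating in an inactive angle $\vartheta_l$ at zero either kills a term or inserts a factor $2iP_l$. So $J_{kl}$ vanishes unless $P_kP_l\propto P_\Lambda$ for some $\Lambda$. That set is then unique, and $|J_{kl}|\le(2\beta)^{|\Lambda|}$. By Lemma 2(ii), $J_{kl}=0$ when $k$ is active and $l$ is inactive. It also vanishes when $k$ is inactive and $l$ is active, because $F_k$ is zero on the whole active subspace.

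For inactive $k=l$ we have $\Lambda=\emptyset$, so $J_{kk}$ is a product of cosines and $|J_{kk}-1|\le2A\beta^2$. By Lemma 2(iii), the off-diagonal entries in an inactive row have absolute sum at most

$$6\beta+4\big((q+1)(D+1)+2\big)\beta^2 .$$

The condition $P_kP_l\propto P_\Lambda$ is symmetric in $k$ and $l$, so the same bound holds for columns. Since $A\le D$, the lemma follows. ∎
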